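# On the limits of the blessing of dimensionality for a matrix exponential derivative approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Didier, Glatt-Holtz, Holbrook, Magee and Suchard showed that a corrected first-order approximation to the matrix exponential derivative has error at most about $2/(\mu d)$ at symmetric $d\times d$ rate matrices with iid sub-exponential entries of mean $\mu$. Their simulations suggest that neither symmetry nor light tails is needed. We determine how far this is true for non-symmetric iid rate matrices, at a fixed time and in the worst direction, with all limits taken in probability. Among laws with finite mean, the operator norm bound holds to leading order if and only if $x^{5/4}\,\mathbb P(X>x)\to0$. This is one step of a staircase: for tail index $\alpha>1$ with $1/(\alpha-1)$ not an integer, the error and the reciprocal of the least non-zero singular value are both asymptotic to $\sqrt{\lceil1/(\alpha-1)\rceil}/(\mu d)$. For folded Cauchy rates, that singular value is asymptotic to $(2/\pi)d\sqrt{\log d\,\log\log d}$. Under a finite $p$-th moment with $1/2\le p<1$, the error is at most $d^{1/p-2}$ up to logarithms, and a suitable law attains this rate along a sequence of dimensions.

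**Significance.** A cheap derivative approximation proposed for Markov models in evolutionary biology is known to improve as the number of states grows. We show that a few very fast one-way transitions can slow this improvement. We compute the loss and identify the moment conditions under which the known guarantees extend to non-reversible models.

---

Gradient-based inference for a continuous-time Markov chain with rate matrix $\mathbf Q$ requires the derivative
$$\nabla_{\mathbf J}e^{t\mathbf Q}=\int_0^te^{s\mathbf Q}\mathbf Je^{(t-s)\mathbf Q}\,ds .$$
Magee et al. [2] replace it by $te^{t\mathbf Q}\mathbf J$ in large phylogenetic models. Didier et al. [1] analyze this replacement and propose the correction
$$\widehat\nabla_{\mathbf J}e^{t\mathbf Q}:=te^{t\mathbf Q}\mathbf J-t(\mathbf I-\mathbf Q^+\mathbf Q)\mathbf J\mathbf Q\mathbf Q^+,$$
where $\mathbf Q^+$ is the group inverse. We study its error,
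$$\mathbf E(t,\mathbf J):=\nabla_{\mathbf J}e^{t\mathbf Q}-\widehat\nabla_{\mathbf J}e^{t\mathbf Q},\qquad \mathcal E(t):=\sup_{\mathbf J\ne\mathbf 0}\frac{\|\mathbf E(t,\mathbf J)\|}{\|\mathbf J\|}.\tag{1}$$

Suppose the off-diagonal rates are independent and identically distributed (iid), sub-exponential and of mean $\mu$. Theorem 3 of [1] states that every non-zero singular value of $\mathbf Q$ is then $(1+o(1))\mu d$. For symmetric $\mathbf Q$ and fixed $t>0$, the authors deduce
$$\mathcal E(t)\le\frac{2+o(1)}{\mu d}\ \text{ (operator norm)},\qquad \mathcal E(t)\le\frac{2+o(1)}{\mu\sqrt d}\ \text{ (Frobenius norm)}.\tag{2}$$
Experiments with non-symmetric and folded Cauchy rates lead them to suggest that these bounds hold much more widely [1, Remark 4].

In the following, we locate the limits of that extension. For non-symmetric iid rates with a finite $p$-th moment, Theorems 1–3 give this picture in either norm.

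| Moment assumed | Worst case of $\mathcal E(t)$ |
|---|---|
| $p\ge2$ | $1/(\mu d)$ |
| $1<p<2$ | $\sqrt{\lceil1/(p-1)\rceil}/(\mu d)$ |
| $p=1$ | $1/d$ up to logarithms, but not $O(1/d)$ |
| $1/2\le p<1$ | $d^{1/p-2}$ up to logarithms, along a subsequence |
| $p<1/2$ | no polynomial decay |

Earlier work on this non-symmetric ensemble assumes lighter tails. Bordenave, Caputo and Chafaï [3] locate its eigenvalues under a fourth moment and list heavy tails among their open directions. Calvert, den Hollander and Randall [4] show that its stationary distribution is asymptotically uniform under a second moment. For symmetric Laplacians, see [5] for the extreme eigenvalues and [6] for the heavy-tailed bulk spectrum. The bulk spectrum of heavy-tailed non-reversible transition matrices is treated in [7]. Chatterjee's singular value gap [8] is defined in the norm weighted by the stationary distribution, whereas we use the Euclidean norm, as in [1].

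The closest precedent for our staircase is due to Ducatez and Rivier [9]; see also a conjecture in [10]. They show that dangling paths quantize the spectral gap of a sparse undirected Erdős–Rényi graph. Our effect also comes from small trees, but it depends on their orientation and does not lower the eigenvalue gap.

Our proofs borrow Seginer's norm inequality [11], tree counts in the manner of Erdős and Rényi [12], a branching recursion familiar from the study of PageRank [13], and the method of generating a random environment along several walks [14].

## 1. Rigorous Results

This section states Theorems 1–3. Their proofs are in Appendices A and B.

Let $X\ge0$ have a fixed law $F$ with $\mathbb P(X>0)>0$, and put $\bar F(x)=\mathbb P(X>x)$. The entries $q_{ij}$, $i\ne j$, of $\mathbf Q$ are independent copies of $X$, and $q_i:=-q_{ii}=\sum_{j\ne i}q_{ij}$. Singular values are ordered $0=\sigma_1\le\dots\le\sigma_d$. We set
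$$L=\log d,\qquad \mathbf u=\mathbf 1/\sqrt d,\qquad \mathbf U=\mathbf u\mathbf u^T,$$
and write $\bar f$ for the average of the entries of a vector $f$.

Every statement about $\mathcal E$ holds whether (1) uses the operator norm or the Frobenius norm. Elsewhere, $\|\cdot\|$ is the Euclidean or operator norm. For random quantities, $o(1)$ and $\sim$ refer to convergence in probability as $d\to\infty$. "With high probability" (whp) means with probability tending to one. The symbols $\mathrm P_x,\mathrm E_x$ refer to the chain started at $x$ with $\mathbf Q$ held fixed, and $\tau$ denotes hitting times. Constants $c,C>0$ may change from line to line.

### Reduction to the group inverse

By the Chernoff bound, whp $\mathbf Q$ is irreducible and $\sum_{j\ne x,x'}\min(q_{xj},q_{x'j})\ge cd$ for all $x\ne x'$. We work on this event. Let $\boldsymbol\pi$ be the stationary distribution, and put
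$$\boldsymbol\Pi=\mathbf 1\boldsymbol\pi^T=\mathbf I-\mathbf Q^+\mathbf Q,\qquad \mathbf R_t=e^{t\mathbf Q}-\boldsymbol\Pi .$$
Two copies of the chain at $x$ and $x'$ can be made to jump together to $j$ at rate $\min(q_{xj},q_{x'j})$. Each row of $\mathbf R_t$ therefore has $\ell^1$ norm at most $2e^{-cdt}$, and
$$\|\mathbf R_t\|\le2\sqrt d\,e^{-cdt}.\tag{3}$$

Let $\mathbf G_t=\int_0^t\mathbf R_s\,ds$, so that $\mathbf G_\infty=-\mathbf Q^+$. Substituting $e^{s\mathbf Q}=\boldsymbol\Pi+\mathbf R_s$ in (1) gives
$$\mathbf E(t,\mathbf J)=\int_0^t\mathbf R_s\mathbf J\mathbf R_{t-s}\,ds+\boldsymbol\Pi\mathbf J\mathbf G_t+\mathbf G_t\mathbf J\boldsymbol\Pi-t\mathbf R_t\mathbf J.\tag{4}$$
Thus $\mathbf E(\infty,\mathbf J)=-\boldsymbol\Pi\mathbf J\mathbf Q^+-\mathbf Q^+\mathbf J\boldsymbol\Pi$. By (3), for each fixed $t>0$, whp
$$|\mathcal E(t)-\mathcal E(\infty)|\le e^{-cdt/2}.\tag{5}$$

Finally, let $z\perp\mathbf 1$ be a unit vector with $\|\mathbf Qz\|=\sigma_2$. Since $z^T\mathbf Q^+\mathbf Qz=1$, we have $\|z^T\mathbf Q^+\|\ge1/\sigma_2$. The direction $\mathbf J=\mathbf uz^T$ gives $\mathbf E(\infty,\mathbf J)=-\mathbf uz^T\mathbf Q^+$, and hence
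$$\mathcal E(\infty)\ge1/\sigma_2(\mathbf Q).\tag{6}$$

### Finite mean: a staircase of thresholds

**Theorem 1.** *Suppose that $\mu=\mathbb EX<\infty$. Fix an integer $k\ge1$ and a time $t>0$. The following are equivalent:*

*(i) $x^{1+1/k}\bar F(x)\to0$ as $x\to\infty$;*

*(ii) $\sigma_2(\mathbf Q)\ge(1-o(1))\,\mu d/\sqrt k$;*

*(iii) $\mathcal E(t)\le(1+o(1))\sqrt k/(\mu d)$.*

*If they hold, then $\sup_{s\ge0}\mathcal E(s)\le(k/e+3\sqrt k+o(1))/(\mu d)$. If in addition $k=1$ or $x^k\bar F(x)^{k-1}\to\infty$, then (ii) and (iii) are asymptotic equalities.*

*If they fail, then for every $0<a<\sqrt{k+1}$,*
$$\limsup_{d\to\infty}\ \mathbb P\Big(\sigma_2(\mathbf Q)\le\frac{\mu d}{a}\ \text{ and }\ \mathcal E(t)\ge\frac a{\mu d}\Big)>0 .$$

Taking $k=1$, $k=4$ and $k=\lceil1/(\alpha-1)\rceil$ gives the following.

**Corollary 1.** *Suppose that $\mu<\infty$, and fix $t>0$. Then $\sigma_2(\mathbf Q)\sim\mu d$ if and only if $x^2\bar F(x)\to0$. The operator norm bound in (2) holds if and only if $x^{5/4}\bar F(x)\to0$. If $\bar F(x)=x^{-\alpha+o(1)}$ with $\alpha>1$ and $1/(\alpha-1)\notin\mathbb N$, then*
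$$\mathcal E(t)\sim\frac1{\sigma_2(\mathbf Q)}\sim\frac{\sqrt{\lceil1/(\alpha-1)\rceil}}{\mu d}.$$

**Remark 1.** The factor $\sqrt k$ arises when $k-1$ states drain almost instantly into one further state. A column of $e^{t\mathbf Q}$ then has $k$ entries close to $e^{-\mu dt}$. Symmetry excludes this loss. In the symmetric case $\sigma_2$ increases with the rates, so truncation and [1, Theorem 3] give $\sigma_2\ge(1-o(1))\mu d$ for every law with finite mean.

### Tail index one

At index one the draining sets grow with $d$, and the error at short times exceeds its long-time limit by an unbounded factor.

**Theorem 2.** *Suppose that $\bar F(x)\sim c_0x^{-1}(\log x)^{-\beta}$ with $c_0>0$ and $\beta\ge0$. Put*
$$\nu=d\,\mathbb E[X;X\le d],\qquad \kappa=\frac{\log d}{\max(\beta,1)\log\log d}.$$
*Then, for every fixed $t>0$,*
$$\sigma_2(\mathbf Q)\sim\frac\nu{\sqrt\kappa},\qquad \mathcal E(t)\sim\frac{\sqrt\kappa}\nu,\qquad \sup_{s\ge0}\mathcal E(s)\sim\frac\kappa{e\nu}.$$

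**Remark 2.** The standard folded Cauchy law has $c_0=2/\pi$ and $\beta=0$, so
$$\sigma_2(\mathbf Q)\sim\frac2\pi\,d\sqrt{\log d\,\log\log d},\qquad \sup_{s\ge0}\mathcal E(s)\sim\frac{\pi}{2e\,d\log\log d}.$$
This confirms the improvement seen in the Cauchy experiment of [1]. The lighter tails with $\beta>1$ behave worse: their mean is finite, yet $d\,\mathcal E(t)\to\infty$.

### Infinite mean: the worst-case exponent

**Theorem 3.** *(a) If $\mathbb EX^p<\infty$ for some $p\in[1/2,1]$, then whp*
$$\sup_{s\ge0}\mathcal E(s)\le d^{1/p-2}(\log d)^{18}.$$
*(b) For every $p\in[1/2,1)$ there are a law on $[1,\infty)$ with $\mathbb EX^p<\infty$ and a sequence of dimensions along which, for every fixed $t>0$, whp*
$$\mathcal E(t)\ge d^{1/p-2}(\log d)^{-42}.$$

In particular, a finite $p$-th moment guarantees the Frobenius rate $O(d^{-1/2})$ of (2) when $p>2/3$, and does not when $p<2/3$.

**Remark 3.** As in [1], the supremum in (1) runs over all directions. The fixed-time lower bounds in Theorems 1 and 2 use (6), so they hold even if we require $\mathbf J\mathbf 1=\mathbf 0$. The direction in Theorem 3(b) has non-zero row sums, and we do not claim the same exponent under that restriction.

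## Discussion

The blessing of dimensionality extends well beyond sub-exponential rates, but its quantitative forms end at different moments. The singular value law ends at $2$, the operator norm constant at $5/4$, the order $1/d$ at $1$, the Frobenius rate at $2/3$, and polynomial decay at $1/2$.

These are statements in probability about the worst direction, which depends on $\mathbf Q$. They do not conflict with the simulations of [1], where directions are drawn independently. We leave open the exact asymptotics for regularly varying tails of index below one, and the optimal logarithmic factors in Theorem 3.

## Appendix A. Proof of Theorems 1 and 2

We use two constructions, both relative to a typical exit rate $\nu=\nu_d$.

*Heavy edges.* Given a threshold $T=T_d$, call the edge $i\to j$ heavy if $q_{ij}>T$. Let $\mathbf H$ be the rate matrix that keeps only the heavy edges. Components of the heavy graph are taken without regard to orientation. Put $v=d\,\mathbb E[X^2;X\le T]$. For a sequence $\kappa\ge1$, our upper bounds require
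$$d\,\mathbb E[X;X\le T]\sim\nu,\qquad d\bar F(T)\to0,\qquad \kappa T/\nu\to0,\tag{7}$$
$$\frac{\nu T}v\to\infty,\qquad \frac{\nu}{TL}\log\frac{\nu T}v\to\infty,\tag{8}$$
$$\max_y\sum_x[e^{s\mathbf H}]_{xy}\le(1+o(1))\,\kappa\,e^{o(1)\nu s}\quad\text{uniformly in }s\ge0.\tag{9}$$

*Basins.* Fix $\varepsilon\in(0,1/9)$. Say that $x$ *points to* $j$ if $q_{xj}>2\nu/\varepsilon$ and the other off-diagonal entries of row $x$ sum to at most $2\nu$. A state points to at most one state, and the chain follows a pointer with probability at least $1-\varepsilon$.

A *basin* is a set $S$ with a root $y\in S$ such that:

- $y$ points nowhere;
- every other state of $S$ reaches $y$ along at most two pointers inside $S$;
- no state outside $S$ points into $S$.

Let $\lambda/d$ be the probability that a given state points to another given state. Let $a_n$ be the number of rooted labelled trees on $n$ vertices with height at most two, and put
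$$\Lambda_n=d\,\frac{a_n}{n!}\,\lambda^{n-1}e^{-\lambda n}.$$
Our lower bounds require
$$d\,\mathbb E[X;X\le\nu]\sim\nu,\qquad d\bar F(\nu)\to0,\qquad d\,\mathbb E[X^2;X\le\nu]=o(\nu^2).\tag{10}$$

Lemmas 1 and 2, which follow the two main proofs, turn these conditions into bounds.

**Proof of Theorem 1.** Take $\nu=\mu d$. Then (10) holds by dominated convergence.

Assume (i) and take $\kappa=k$. Choose $T\ge\sqrt d$ with $T/d\to0$ so slowly that $d^{k+1}\bar F(T)^k\to0$. Then (7) holds. For $p=1+1/(2k)$ we have $\mathbb EX^p<\infty$, so $v\le CdT^{2-p}$ and $\nu T/v\ge cd^{1/(4k)}$. This gives (8).

The expected number of heavy trees on $k+1$ vertices is $O(d^{k+1}\bar F(T)^k)=o(1)$. So whp every heavy component has at most $k$ states, which gives (9). Lemma 1, with (5) and (6), now yields (ii), (iii) and the bound on $\sup_s\mathcal E(s)$.

For fixed $n$, Lemma 2 shows that $\Lambda_n$ is comparable to $x^n\bar F(x)^{n-1}$ at $x=2\mu d/\varepsilon$. If $k=1$ or $x^k\bar F(x)^{k-1}\to\infty$, then $\Lambda_k\to\infty$. Applying Lemma 2 and letting $\varepsilon\downarrow0$ gives $\sigma_2\le(1+o(1))\mu d/\sqrt k$. With (5) and (6), this proves both asymptotic equalities.

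If (i) fails, then $\limsup_x x^{k+1}\bar F(x)^k>0$. Since $\bar F$ is monotone, $\limsup_d\Lambda_{k+1}>0$ for every $\varepsilon$. Choose $\varepsilon$ with $(1-4\varepsilon)\sqrt{k+1}>a$. Lemma 2, (5) and (6) give the last assertion of the theorem. Taking $a>\sqrt k$ shows that (ii) and (iii) both fail. ∎

**Proof of Theorem 2.** Put $b=\max(\beta,1)$ and $\theta=d\bar F(\nu)$. According as $\beta<1$, $\beta=1$ or $\beta>1$, the truncated mean $\mathbb E[X;X\le x]$ is asymptotic to
$$\frac{c_0(\log x)^{1-\beta}}{1-\beta},\qquad c_0\log\log x,\qquad\text{or}\qquad\mathbb EX .$$
Hence $\theta=L^{-b+o(1)}$ and $\theta=O(1/L)$. Uniformly for $x\in[\nu/L,\nu L]$,
$$d\,\mathbb E[X;X\le x]\sim\nu,\qquad d\bar F(x)\sim\theta\nu/x,\qquad d\,\mathbb E[X^2;X\le x]\sim\theta\nu x.$$
These relations give (10). With $T=\nu\sqrt{\log L}/L$, they also give (7) and (8).

*Upper bounds on the error.* We verify (9). Put $\delta=1/\log L$ and $w(q)=\min\{1,q/(\delta\nu)\}\,1_{q>T}$. Then
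$$\eta:=d\,\mathbb Ew(X)\sim\frac\theta\delta\Big(1+\log\frac{\delta\nu}T\Big)=L^{-b+o(1)}.$$

Count a pair of opposite heavy edges as a cycle. The expected number of unoriented heavy cycles is at most $\sum_{j\ge2}(2d\bar F(T))^j=o(1)$, so whp the heavy graph is a forest. The chain generated by $\mathbf H$ can then reach $y$ from $x$ along at most one path $\gamma$. The Laplace transform of its hitting time at $\delta\nu$ is
$$\prod_{(i,j)\in\gamma}\frac{q_{ij}}{\delta\nu+|\mathbf H_{ii}|}\le\prod_{(i,j)\in\gamma}w(q_{ij}).$$
By Markov's inequality, $\sum_x[e^{s\mathbf H}]_{xy}\le e^{\delta\nu s}Z_y$. Here $Z_y$ is the sum of the right-hand products over all heavy paths into $y$, including the empty path.

A breadth-first search from $y$ shows that, on the forest event, $Z_y$ is dominated by the corresponding sum $Z$ on the infinite $d$-ary tree with iid edge weights $w(X)$. Let $Z^{(j)}$ be this sum truncated at depth $j$. Define $h>0$ by $e^h=1/(e\eta)$, and put $\psi_j=\mathbb Ee^{hZ^{(j)}}$. Since $e^{wz}-1\le w(e^z-1)$ for $w\in[0,1]$,
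$$\psi_{j+1}\le e^h\big(1+\eta(\psi_j-1)/d\big)^d\le e^{h+\eta\psi_j}.$$
As $\psi_0=e^h$, induction gives $\psi_j\le1/\eta$ for all $j$. Therefore $\mathbb P(Z>z)\le\eta^{-1}(e\eta)^z$. At $z=(1+\varepsilon)\kappa$ this bound equals $d^{-1-\varepsilon+o(1)}$. A union bound over $y$ proves (9).

Lemma 1, (5) and (6) now give both upper bounds on the error and the lower bound on $\sigma_2$.

*Lower bound at fixed time.* Take $n=\lfloor(1-\varepsilon)\kappa\rfloor$ and $r=\lceil n/\log n\rceil$. Fix a root with $r$ children, and attach the other vertices to these children in all possible ways. This shows $a_n\ge r^{n-1-r}$, so $a_n/n!\ge e^{-o(n\log n)}=d^{-o(1)}$.

Since $\lambda\sim\varepsilon\theta/2=L^{-b+o(1)}$, we obtain $\Lambda_n\ge d^{\varepsilon-o(1)}\to\infty$. Applying Lemma 2 and letting $\varepsilon\downarrow0$ gives $\sigma_2\le(1+o(1))\nu/\sqrt\kappa$. By (5) and (6), the first two assertions follow.

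*Lower bound at the peak.* Let $(S,y)$ be a basin of this size $n$. Put $z=\mathbf 1_S/\sqrt n$, $\mathbf J=e_yz^T$ and $t_*=1/\nu$. By (4) and Lemma 1,
$$z^T\mathbf E(t_*,\mathbf J)e_y=\int_0^{t_*}(z^T\mathbf R_se_y)(z^T\mathbf R_{t_*-s}e_y)\,ds+O(\sqrt\kappa/\nu).$$
From $x\in S$, the chain follows the pointers to $y$ with probability at least $1-2\varepsilon$, and this takes mean time at most $\varepsilon/\nu$. Hence
$$[e^{s\mathbf Q}]_{xy}\ge(1-3\sqrt\varepsilon)e^{-q_ys}\qquad\text{for }s\ge\sqrt\varepsilon\,t_*.$$
Since $[\mathbf R_s]_{xy}=[e^{s\mathbf Q}]_{xy}-\pi_y$, the integral is at least
$$nt_*\big[(1-2\sqrt\varepsilon)(1-3\sqrt\varepsilon)^2e^{-q_yt_*}-2\pi_y\big].$$
Here $q_y\sim\nu$ by Lemma 2, and $\pi_y\le\|\boldsymbol\Pi\|/\sqrt d=o(1)$ by Lemma 1. Letting $\varepsilon\downarrow0$ gives $\mathcal E(t_*)\ge(1-o(1))\kappa/(e\nu)$. ∎

We now prove the two lemmas.

**Lemma 1.** *Under (7)–(9), we have $\|\boldsymbol\Pi-\mathbf U\|=o(1)$ and, uniformly in $s\ge0$,*
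$$\|\mathbf R_s\|\le(1+o(1))\sqrt\kappa\,e^{-(1-o(1))\nu s}.\tag{11}$$
*Consequently,*
$$\mathcal E(\infty)\le(1+o(1))\frac{\sqrt\kappa}\nu,\qquad \sup_{s\ge0}\mathcal E(s)\le(1+o(1))\frac{\kappa/e+3\sqrt\kappa}\nu.$$

*Proof.* We may assume that $\nu=d\,\mathbb E[X;X\le T]$. Put $\ell_{ij}=q_{ij}1_{q_{ij}\le T}$ for $i\ne j$, and let the $\ell_{ii}$ be further independent variables with the same law. Define $\mathbf D=\operatorname{diag}(\sum_j\ell_{ij})$ and $\mathbf N=(\ell_{ij}-\nu/d)$. Then
$$\mathbf Q=\mathbf B+\nu\mathbf U,\qquad \mathbf B=\mathbf A+\mathbf N,\qquad \mathbf A=\mathbf H-\mathbf D.$$

*The light edges.* For fixed $\xi>0$, Bennett's inequality gives
$$\mathbb P(|\mathbf D_{ii}-\nu|>\xi\nu)\le2\Big(\frac{ev}{\xi\nu T}\Big)^{\xi\nu/T}.$$
By (8), this decays faster than every power of $d$. So $\max_i|\mathbf D_{ii}/\nu-1|=o(1)$. As $\mathbf D_{ii}\le dT$, we also have $\mathbb E\max_i\mathbf D_{ii}\le3\nu$ for large $d$. The same holds for the column sums of $(\ell_{ij})$.

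Seginer's theorem [11] bounds the expected operator norm of a matrix with iid centered entries by an absolute constant times the sum of its expected largest row and column Euclidean norms. Row $i$ of $\mathbf N$ has norm at most $\sqrt{T\mathbf D_{ii}}+\sqrt{T\nu}$, and columns are bounded likewise. Thus
$$\mathbb E\|\mathbf N\|\le C\sqrt{T\nu}=o(\nu/\sqrt\kappa).$$

*The semigroup.* Entrywise, $0\le e^{s\mathbf A}\le e^{-s\min_i\mathbf D_{ii}}e^{s\mathbf H}$. The squared norm of a stochastic matrix is at most its largest column sum. By (9), $\|e^{s\mathbf A}\|$ therefore obeys the bound in (11).

If $\|e^{s\mathbf A}\|\le Ke^{-\omega s}$ for all $s$, then Duhamel's formula and Gronwall's inequality give $\|e^{s\mathbf B}\|\le Ke^{-(\omega-K\|\mathbf N\|)s}$. So $\|e^{s\mathbf B}\|$ also obeys the bound in (11). Integrating the bound for $e^{s\mathbf A}$ gives $\|\mathbf N\mathbf A^{-1}\|=o(1)$.

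*The stationary distribution.* From $\boldsymbol\pi^T\mathbf Q=0$ we get
$$d\boldsymbol\pi^T=-\nu\mathbf 1^T\mathbf B^{-1}=g^T(\mathbf I+\mathbf N\mathbf A^{-1})^{-1},\qquad g^T:=-\nu\mathbf 1^T\mathbf A^{-1}.$$
The matrix $-\nu\mathbf A^{-1}$ is block diagonal over the heavy components $\mathcal C_y$, with entries in $[0,1+o(1)]$. Thus $g_y=\nu/\mathbf D_{yy}$ if $|\mathcal C_y|=1$, and $0\le g_y\le2|\mathcal C_y|$ otherwise.

The size $|\mathcal C_y|$ is dominated by the total progeny of a branching process with offspring law $\operatorname{Bin}(d,2\bar F(T))$, whose mean tends to zero. Hence $\mathbb E[|\mathcal C_y|^2;|\mathcal C_y|>1]\to0$ and $\|g-\mathbf 1\|=o(\sqrt d)$. It follows that
$$\|\boldsymbol\Pi-\mathbf U\|=\|d\boldsymbol\pi-\mathbf 1\|/\sqrt d=o(1).$$

*Conclusion.* Since $(\mathbf I-\boldsymbol\Pi)\mathbf B=\mathbf Q(\mathbf I-\boldsymbol\Pi)$, we have $\mathbf R_s=(\mathbf I-\boldsymbol\Pi)e^{s\mathbf B}$. This proves (11). Inserting (11) in (4) and using $se^{-\nu s}\le1/(e\nu)$ bounds $\sup_s\mathcal E(s)$.

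Integrating (11) gives $\|\mathbf Q^+\|\le(1+o(1))\sqrt\kappa/\nu$. Put $\mathbf W=(\mathbf I-\mathbf U)\mathbf Q^+(\mathbf I-\mathbf U)$. Because $\mathbf Q^+=(\mathbf I-\boldsymbol\Pi)\mathbf Q^+(\mathbf I-\boldsymbol\Pi)$, uniformly over unit directions,
$$-\mathbf E(\infty,\mathbf J)=\mathbf U\mathbf J\mathbf W+\mathbf W\mathbf J\mathbf U+o(\|\mathbf Q^+\|).$$
Relative to $\operatorname{span}(\mathbf 1)\oplus\mathbf 1^\perp$, the two terms occupy opposite off-diagonal blocks. Each depends only on the matching block of $\mathbf J$. In either norm, their sum is therefore at most $\|\mathbf W\|\le\|\mathbf Q^+\|$. ∎

**Lemma 2.** *Assume (10), and let $n=O(L)$. Then $\lambda=(1+o(1))\,d\bar F(2\nu/\varepsilon)\to0$. Two basins of size $n$ exist whp if $\Lambda_n\to\infty$. They exist with probability bounded away from zero along a subsequence if $\limsup_d\Lambda_n>0$. Conditionally on any pointer configuration with two such basins, the roots of any chosen pair have exit rates $(1+o(1))\nu$, and*
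$$\sigma_2(\mathbf Q)\le\frac{(1+o(1))\,\nu}{(1-4\varepsilon)\sqrt n}.$$

*Proof.* Truncation at $\nu$ and Chebyshev's inequality show that, uniformly over deterministic $h_j\in[0,1]$,
$$\sum_{j\ne x}h_jq_{xj}=\frac\nu d\sum_{j\ne x}h_j+o(\nu).\tag{12}$$
This gives the formula for $\lambda$.

Distinct basins are disjoint, and rows are independent. For fixed $j$, the $j$-th factorial moment of the number of basins of size $n$ is therefore
$$\frac{d!}{(d-jn)!\,n!^{\,j}}\Big[a_n\Big(\frac\lambda d\Big)^{n-1}\Big(1-\frac{(d-1)\lambda}d\Big)\Big]^j\Big(1-\frac{jn\lambda}d\Big)^{d-jn}=(1+o(1))\Lambda_n^j.$$
Chebyshev's inequality applies when $\Lambda_n\to\infty$. Along a subsequence where $\Lambda_n$ has a finite positive limit, the count is asymptotically Poisson. This proves the existence claims.

Condition on the pointers, and choose basins $(S,y)$ and $(S',y')$. Let $f(x)=\mathrm P_x(\tau_y<\tau_{y'})$. Then $\mathbf Qf$ vanishes off $\{y,y'\}$. Moreover $f\ge1-2\varepsilon$ on $S$ and $f\le2\varepsilon$ on $S'$.

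The function $f$ does not depend on rows $y$ and $y'$. Each of those rows is conditioned only to point nowhere, an event of probability $1-o(1)$. So (12) still applies to them, and gives $q_y\sim q_{y'}\sim\nu$ and
$$(\mathbf Qf)(y)=-\nu(1-\bar f)+o(\nu),\qquad(\mathbf Qf)(y')=\nu\bar f+o(\nu).$$
Put $\varrho=(\bar f^2+(1-\bar f)^2)^{1/2}\ge1/\sqrt2$. Then $\|\mathbf Qf\|\sim\nu\varrho$. Restricting to $S\cup S'$ gives
$$\|f-\bar f\mathbf 1\|\ge\sqrt n\,\varrho-2\varepsilon\sqrt{2n}\ge(1-4\varepsilon)\sqrt n\,\varrho.$$
Finally, $\sigma_2\le\|\mathbf Qf\|/\|f-\bar f\mathbf 1\|$. ∎

## Appendix B. Proof of Theorem 3

We generate $\mathbf Q$ along the path of the chain, following the approach of [14]. Each row is a ranked list of $d-1$ weights, called *slots*, together with an independent uniform assignment of the slots to the other states. We reveal a state's list at the first visit. We reveal a slot's target when the slot is first used, and call that jump *fresh*. Probabilities averaged over $\mathbf Q$ are called *annealed*.

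Under the annealed law, the lists of successively discovered states are iid. Markov's inequality and a union bound over starting states give the following fact.

> **(S)** Suppose a property of lists has probability $\gamma$, and $(1-\gamma)^j\le d^{-3}$. Then whp, from every starting state, the probability that the chain visits $j$ distinct states and none of the first $j$ has the property is at most $1/d$.

Put $n=\lceil L^6\rceil$ and $\zeta_0=0$. Let $\zeta_i$ be the first time at which the chain has visited $n$ distinct states during $[\zeta_{i-1},\zeta_i]$. We call this stretch the $i$-th *block*, and write $\mathcal B_i$ for its set of states.

A state $x$ is *forking* if $q_x>0$ and no slot has weight greater than $\tfrac34q_x$. The proof uses Lemmas 3 and 4, which follow it.

**Proof of Theorem 3.** (a) Write $X=\varphi(V)$, with $V$ uniform on $(0,1)$ and $\varphi$ non-increasing. For large $d$,
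$$c\le\varphi(2/d)\le\varphi(1/d)\le Cd^{1/p}.$$
Divide $[1/d,2/d]$ into $\lceil CL\rceil$ equal intervals, with $C$ large. On one of them, $\varphi$ varies by a factor of at most two. With probability at least $c/L^2$, exactly two of the uniform variables of a row fall in that interval and the rest exceed $2/d$. Such a row is forking, so Lemma 3 applies.

Since $\mathbb Eq_x^p\le d\,\mathbb EX^p$, we have $\mathbb P(q_x\le M_0)\ge1/2$ for some $M_0=Cd^{1/p}$. By (S), whp every block leaves such a state with conditional probability at least $1-1/d$. The block therefore lasts longer than $1/M_0$ with conditional probability at least $1/3$. It follows that
$$\sum_{i\ge0}\mathrm P_x(\zeta_i\le s)\le3(1+M_0s).$$
Also,
$$[e^{s\mathbf Q}]_{xy}\le\mathrm P_x(y\in\mathcal B_1)+\sum_{i\ge0}\mathrm P_x(\zeta_i\le s,\ y\in\mathcal B_{i+2}).$$
Apply the strong Markov property at $\zeta_i$ and Lemma 3, and sum over $x$. This gives
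$$\|e^{s\mathbf Q}\|^2\le\max_y\sum_x[e^{s\mathbf Q}]_{xy}\le4(1+M_0s)L^{15}.$$

Let $t_0=2L/(cd)$, with $c$ as in (3). For $s\le t_0$ we obtain $\|e^{s\mathbf Q}\|^2\le\Gamma^2:=Cd^{1/p-1}L^{16}$. For $s\ge t_0$, (3) gives $\|\mathbf R_s\|\le e^{-cd(s-t_0)}$. Hence $\|\boldsymbol\Pi\|\le2\Gamma$, and $\|\mathbf R_s\|\le C\Gamma e^{-s/t_0}$ for all $s$. By (4),
$$\sup_s\mathcal E(s)\le C\Gamma^2t_0\le Cd^{1/p-2}L^{17},$$
which proves (a).

(b) Start from $F_0=\delta_1$ and $d_0=2$. Given $F_{i-1}$, set
$$F_i=(1-\rho_i)F_{i-1}+\rho_i\delta_{M_i},$$
where $\rho_i,M_i$ are the parameters of Lemma 4 in dimension $d_i$. Choose $d_i>d_{i-1}$ so large that:

- the conclusion of Lemma 4 has probability at least $1-1/i$;
- $\log d_i\ge2^i$;
- $\rho_i\le2^{-i}d_{i-1}^{-3}$.

The laws $F_i$ converge in total variation to a law $F$ on $[1,\infty)$. Since $\rho_i\le2(\log d_i)/d_i$,
$$\mathbb EX^p\le1+\sum_i\rho_iM_i^p\le1+\sum_i\frac2{\log d_i}<\infty.$$
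The total variation distance from $F$ to $F_i$ is at most $d_i^{-3}$. The corresponding $d_i\times d_i$ matrices can therefore be coupled to agree with probability at least $1-1/d_i$. Lemma 4 and (5) complete the proof. ∎

**Lemma 3.** *Allow the law of the rates to depend on $d$. Suppose that $\mathbf Q$ is irreducible whp, and that a state is forking with probability at least $L^{-3}$. Then whp*
$$\max_y\frac1d\sum_x\mathrm P_x(y\in\mathcal B_1)\le\frac{L^{15}}d,\qquad\max_{x,y}\mathrm P_x(y\in\mathcal B_2)\le\frac{L^{15}}d.$$

*Proof.* Events concerning a block include the requirement that it be completed. Let $r=\lceil L\rceil$ and $N=2rn+1$. Run $r$ walks from $x$ in the same environment, one after another, for two blocks each. The moment $\mathbb E[\mathrm P_x(y\in\mathcal B_2)^r]$ is the annealed probability that every walk visits $y$ in its second block.

Mark $y$ at the outset, and mark every other state when it is visited. Call a fresh jump to a marked state a *collision*. At most $N$ states are ever marked, so each fresh jump is a collision with conditional probability at most $2N/d$. At most $N$ fresh jumps are not collisions. Thus
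$$\mathbb P(\text{at least }r\text{ collisions})\le\binom{N+r}r\Big(\frac{2N}d\Big)^r\le\Big(\frac{4N^2}d\Big)^r.\tag{13}$$

Suppose instead that there are fewer than $r$ collisions and that every walk visits $y$ in its second block. Some walk then has no collision. After a fresh jump, such a walk enters only unmarked states and so cannot visit $y$. It must therefore make no fresh jump in its first block. We bound the probability of this for each walk.

Between two fresh jumps that one walk makes from states already having a used slot, there is a collision, possibly the first of the two jumps. So, while there are fewer than $r$ collisions, at most $2r$ states have two or more used slots. At any other forking state, the next jump is fresh with probability at least $1/4$.

By the Chernoff bound, a given walk leaves fewer than $L^3/4$ distinct forking states in its first block with annealed probability at most $e^{-cL^3}$. The case under consideration thus has probability at most
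$$r\big(e^{-cL^3}+(3/4)^{L^3/4-2r}\big)\le d^{-r}$$
for large $d$.

Together with (13), this gives $\mathbb E[\mathrm P_x(y\in\mathcal B_2)^r]\le2(4N^2/d)^r$. By Markov's inequality, $\mathrm P_x(y\in\mathcal B_2)>4e^3N^2/d$ with probability at most $2d^{-3}$. Since $N^2=O(L^{14})$, a union bound proves the second claim.

For the first claim, start the walks at independent uniform states and count each choice of starting state as a fresh jump. Every walk that visits $y$ then has a collision, so (13) alone bounds the $r$-th moment. We conclude in the same way. ∎

**Lemma 4.** *Fix $p\in[1/2,1)$ and a law $F'$ on a bounded interval $[1,K]$. For large $d$, define $M$, $m$ and $\rho$ by*
$$M=(d/L^2)^{1/p},\qquad m=L^{17}d^2/M,\qquad(1-\rho)^{d-1}=m/d.$$
*Then $(d-1)\rho\le L$. If the rates have law $(1-\rho)F'+\rho\delta_M$, then whp $\mathcal E(\infty)\ge2d^{1/p-2}L^{-42}$.*

*Proof.* We have $L^{17}\le m\le d^{1-c}$ and $(d-1)\rho\le\log(d/m)\le L$. Call a slot of weight $M$ *fast*, and call a state without fast slots a *sink*.

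A state is a sink with probability $m/d$. It has exactly one fast slot with probability at most $2Lm/d\le d^{-c}$. Every other state is forking, so Lemma 3 applies. By the Chernoff bound, whp the set $S$ of sinks satisfies $1\le|S|\le2m$, and all exit rates are at most $7LM$.

Put $f(x)=\mathrm E_x\tau_S$. We first show that whp
$$\bar f\ge\frac d{mML^3},\qquad\max_xf(x)\le\frac C{dL^4}.\tag{14}$$

*Lower bound in (14).* Start from a uniform state. The annealed probability of a sink among the first $\lfloor d/(mL)\rfloor$ distinct states is at most $1/L$. So whp this probability, given $\mathbf Q$, is at most $1/2$. Every holding time has mean at least $1/(7LM)$, and the bound follows.

*Upper bound in (14).* Consider the event that the first $n^2$ jumps from $x$ visit fewer than $n$ distinct states and no sink. We claim that its annealed probability is $o(1/d)$. Mark only the visited states. The event forces a collision, and there are three cases.

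- There are at least two collisions. This has probability $O(n^4/d^2)$.
- The first collision is made from a state with exactly one fast slot. This has probability at most $n\cdot d^{-c}\cdot2n/d$.
- There is exactly one collision, made from a state $w$ with at least two fast slots. It closes a cycle through $w$ of length less than $n$. The walk follows this cycle until its next fresh jump, after which it sees only new states. It must therefore follow the cycle for at least $n^2-2n$ steps. Each departure from $w$ is fresh with probability at least $1/2$, so this case has probability at most $2^{-(n-2)}$.

This proves the claim. By Markov's inequality and a union bound, whp the event has probability at most $1/2$ from every $x$. A block stopped at $\tau_S$ therefore contains at most $2n^2$ jumps in expectation, from any starting state.

Next let $j=2\lceil3Ld/m\rceil$, and let $z_i$ be the state at time $\zeta_i$. We have $z_i\ne z_{i-1}$. For $2\le i\le j$, Lemma 3 and the strong Markov property at $\zeta_{i-2}$ give
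$$\mathrm P_x\big(z_i\in\{z_0,\dots,z_{i-2}\}\big)\le jL^{15}/d=O(1/L).$$
So the first $j$ blocks visit at least $j/2$ distinct states with probability $1-O(1/L)$. By (S), whp they contain a sink with probability at least $1/2$, from every starting state.

Hence at most $2j$ blocks begin before $\tau_S$ in expectation, and at most $4jn^2$ jumps are made in expectation. Exit rates outside $S$ are at least $M$. Thus $f\le4jn^2/M\le C/(dL^4)$, which completes the proof of (14).

*The error.* Put $g=\mathbf 1+\mathbf Qf$. Then $g=0$ outside $S$. Rates out of a sink are at most $K$, so (14) gives
$$1\le g_y\le1+Kd\bar f\le3/2\qquad(y\in S).$$
In particular $\|g\|^2\le5m$. Since $\boldsymbol\pi^Tg=1$,
$$1-\boldsymbol\pi(S)=\sum_{y\in S}\pi_y(g_y-1)\le Kd\bar f.$$
As $f$ vanishes on $S$, it follows that $\boldsymbol\pi^Tf\le Kd\bar f\max_xf(x)\le\bar f/2$. Using $\mathbf Q^+g=f-(\boldsymbol\pi^Tf)\mathbf 1$, we obtain
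$$\mathbf u^T\boldsymbol\Pi g=\sqrt d,\qquad\mathbf u^T\mathbf Q^+g\ge\sqrt d\,\bar f/2.$$
The direction $\mathbf J=g\mathbf u^T$ has norm $\|g\|$ in both norms, and
$$-\mathbf u^T\mathbf E(\infty,\mathbf J)\,g=2(\mathbf u^T\boldsymbol\Pi g)(\mathbf u^T\mathbf Q^+g)\ge d\bar f.$$
Finally, (14) and $M\ge d^{1/p}L^{-4}$ give, for large $d$,
$$\mathcal E(\infty)\ge\frac{d\bar f}{5m}\ge\frac M{5d^2L^{37}}\ge2d^{1/p-2}L^{-42}.\qquad∎$$
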